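# Least-false Cox coefficients without an analysis horizon: asymptotic normality and a sharp tail threshold under affine follow-up contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Cox estimator computed from all event times, with Breslow ties, when the fitted covariates may depend on the outcome. Suppose the least-false target exists and has non-singular curvature. Under conditions on the moments and effective sizes of the risk sets, the estimator is root-$n$ consistent if and only if its influence function is square integrable. It is then asymptotically normal and the sandwich is consistent. The integrability conditions hold, whatever the dependence, if the covariates have an exponential moment and the relative risk and its reciprocal have a moment of order above three. We then treat the affine covariate $W=A+\gamma U$, where $U$ is follow-up time. If the target assigns lower risk to longer follow-up and $A$ has bounded conditional exponential moments of all orders, the estimator is asymptotically normal about a deterministic centre for every follow-up law. The centre may be replaced by the target when $t\,\mathbb P(U>t)\to0$. This threshold is sharp: in an uncensored null benchmark with Pareto index $\alpha\le1$ and small $\gamma>0$, the centre is displaced by exact order $n^{-\alpha/(1+\alpha)}$.

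## 1. Introduction

Age at exit, average age under observation and similar variables have the form

$$W=A+\gamma U,\qquad U=T\wedge C,$$

where $A$ is known at entry, $T$ is the event time and $C$ is the censoring time. A Cox regression on $W$ estimates a least-false coefficient $\theta^\dagger$, which can be far from zero when $A$ has no effect.

Limit theory for such a fit is easiest if events after a fixed time $\tau$ are discarded, since every risk set then holds a positive fraction of the sample. Software does not discard them. Under a correct model the late score contributions are martingale differences and create no bias. With a contaminated covariate, each thin risk set contributes a bias of its own. This paper determines when those biases can be neglected.

### 1.1 Motivation and related work

The closest work is Akhmedov (2026). That paper treats the partial likelihood as a functional of the observed data and computes the target, the curvature $J$ and the influence variance $K$ in exact benchmarks. Its Theorem 6.1 gives asymptotic normality for one covariate at a fixed horizon. Its Corollary 6.2 removes the horizon for independent exponential $T$ and $C$, assuming three $L^2$ tail conditions that are left unproved. Full-horizon normality under other follow-up laws, and vector covariates, are left open.

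For correctly specified models, general asymptotic theory is due to Andersen and Gill (1982), Arjas and Haara (1988) and Bilias, Gu and Ying (1997), among others. Struthers and Kalbfleisch (1986), Lin and Wei (1989), Hjort (1992) and Sasieni (1993) study misspecification. The influence function and sandwich used below are those of Reid and Crépeau (1985) and Lin and Wei (1989). Nan and Wellner (2013) dispense with predictability in case-cohort studies, assuming bounded covariates and a finite horizon.

Two ideas come from elsewhere. A risk-set mean is a self-normalised importance sampling estimate, whose accuracy depends on an effective sample size (Agapiou et al. 2017; Deligiannidis et al. 2024). The need for separate conditions on variance and on tail bias is familiar from Stute's (1995) theorem for Kaplan–Meier integrals.

### 1.2 The gap

We know of no proof of full-horizon normality for unbounded covariates that depend arbitrarily on the outcome. Three questions arise.

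1. Which conditions can replace the horizon?
2. Which follow-up laws satisfy them in the affine class?
3. Is a finite influence variance enough to make the sandwich interval valid?

### 1.3 Contributions

**A general theorem.** Theorem 3.4 removes the horizon for vector covariates and arbitrary dependence, under conditions (H1) and (H2) below. Under these conditions a finite $K$ is necessary and sufficient for root-$n$ consistency. Corollary 3.5 gives sufficient integrability conditions involving only the marginal law of $W$.

**The affine class.** Suppose $\gamma\cdot\theta^\dagger<0$, $J$ is non-singular and $A$ has suitable conditional exponential moments. Theorem 4.3 gives normality about a deterministic centre, with a consistent sandwich, for every follow-up law. It gives normality about $\theta^\dagger$ when $t\,\mathbb P(U>t)\to0$. In particular, the conclusion of Akhmedov's Corollary 6.2 holds under a moment condition on $A$ alone.

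**Sharpness.** Theorem 5.1 computes the displacement of the centre under uncensored Pareto follow-up with index at most one. For small $\gamma$ the sandwich interval undercovers, although $K$ is finite and consistently estimated. The answer to the third question is therefore no.

**Organisation.** Section 2 sets out the notation. Section 3 treats general laws, Section 4 the affine class and Section 5 the Pareto benchmark. Section 6 discusses scope.

## 2. The model

The observations $O_i=(U_i,\Delta_i,W_i)$ are independent copies of $O=(U,\Delta,W)\in[0,\infty)\times\{0,1\}\times\mathbb R^d$. No hazard model or censoring assumption is imposed, and $U$ may have atoms. Put

$$\pi_{ij}(\theta)=\frac{\mathbf 1\{U_j\ge U_i\}e^{\theta\cdot W_j}}{\sum_l\mathbf 1\{U_l\ge U_i\}e^{\theta\cdot W_l}},\qquad \hat\mu_i=\sum_j\pi_{ij}W_j,\qquad \hat v_i=\sum_j\pi_{ij}(W_j-\hat\mu_i)^{\otimes2}.$$

The estimator $\hat\theta_n$ maximises the concave Cox–Breslow criterion $\mathbb M_n=n^{-1}\sum_i\Delta_i\log\pi_{ii}$ over $\mathbb R^d$. It is defined arbitrarily if there is no maximiser. The score, curvature and score residuals are

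$$\Psi_n=\frac1n\sum_i\Delta_i(W_i-\hat\mu_i),\qquad J_n=\frac1n\sum_i\Delta_i\hat v_i,\qquad \hat\varphi_j=\Delta_j(W_j-\hat\mu_j)-\sum_i\Delta_i\pi_{ij}(W_j-\hat\mu_i).$$

The sandwich is built from $\hat J=J_n(\hat\theta_n)$ and $\hat K=n^{-1}\sum_j\hat\varphi_j(\hat\theta_n)^{\otimes2}$.

For a given $\theta$, define

$$s(t)=\mathbb E[\mathbf 1\{U\ge t\}e^{\theta\cdot W}],\qquad w_t(O)=\frac{\mathbf 1\{U\ge t\}e^{\theta\cdot W}}{s(t)},\qquad \mathbb E_tX=\mathbb E[w_t(O)X].$$

Let $\mu(t)$ and $v(t)$ be the mean and covariance of $W$ under $\mathbb E_t$, and let $F_1(\mathrm dt)=\mathbb P(U\in\mathrm dt,\Delta=1)$. The population score is $\Psi(\theta)=\mathbb E[\Delta\{W-\mu(U)\}]$. Further,

$$\chi(O)=\int w_t(O)\{W-\mu(t)\}F_1(\mathrm dt),\qquad \varphi(O)=\Delta\{W-\mu(U)\}-\chi(O),$$

$$J=\int v\,\mathrm dF_1,\qquad K=\mathbb E\varphi^{\otimes2}.$$

Unless another value is indicated, these are evaluated at a zero $\theta^\dagger$ of $\Psi$. Terms multiplied by $\Delta_i=0$ are zero. From now on $C$ denotes a constant that does not depend on $n$.

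We use two inequalities repeatedly. For any $X\ge0$ and $k\ge1$, under any probability measure,

$$\mathbb EX^k\le C_k(1+\log\mathbb Ee^X)^k. \tag{1}$$

This follows from $X\le a+(X-a)_+$ with $a=\log\mathbb Ee^X$, and $y_+^k\le C_ke^y$. For martingale differences in $\mathbb R^d$ and $1\le q\le2$, the inequality of von Bahr and Esseen (1965) gives

$$\mathbb E\Big|\sum_iX_i\Big|^q\le C_d\sum_i\mathbb E|X_i|^q. \tag{2}$$

## 3. Observed-data asymptotics without a horizon

### 3.1 Effective risk-set size

Fix $\delta>0$ and $p\in(3/2,2]$, and set

$$m(t)=\mathbb E_te^{\delta|W-\mu(t)|},\qquad \omega(t)=(\mathbb Ew_t^p)^{1/(p-1)}\ge1.$$

For $p=2$, $n/\omega(t)$ is the usual effective sample size of the weighted risk set. For a single subject define

$$\xi=w_U(O),\qquad \Omega=\xi+\omega(U),\qquad L=1+|W-\mu(U)|+\log m(U)+\log(\Omega/\xi).$$

Thus $n/\Omega$ measures the effective size of the subject's own risk set, and $L$ measures the scale of its score contribution. The conditions, for some $\delta$ and $p$, are:

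**(H1)** $\mathbb E(\Delta L^2)<\infty$, $\Psi(\theta^\dagger)=0$, and $J$ is positive definite.

**(H2)** $\sqrt x\;\mathbb E[\Delta L\mathbf 1\{\Omega>x\}]\to0$ as $x\to\infty$.

Condition (H1) includes finiteness of the quantities defining $L$ on $\{\Delta=1\}$. By (1), it implies that $J$ is finite, $\varphi$ is integrable and $\mathbb E\varphi=0$. A sufficient condition for (H2) is $\mathbb E(\Delta L\Omega^{1/2})<\infty$.

**Remark (Fixed horizons).** Replace $\Delta$ by $\Delta\mathbf 1\{U\le\tau\}$, where $\mathbb P(U\ge\tau)>0$. Suppose $\Delta|W|^2$, $e^{\theta^\dagger\cdot W+\delta|W|}$ and $e^{p\theta^\dagger\cdot W}$ are integrable. Then $\mu,m,\omega$ are bounded on $[0,\tau]$. Hence $L\le C(1+|W|)$ and $\Omega\le C(1+e^{\theta^\dagger\cdot W})$ on $\{\Delta=1\}$, and both integrability conditions hold. The fixed-horizon problem is thus a special case.

### 3.2 A single risk set

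For a subject $i$, write $Z_{ij}=W_j-\mu(U_i)$, $w_{ij}=w_{U_i}(O_j)$ and

$$\zeta_i=\hat\mu_i-\mu(U_i),\qquad N_i=\frac1n\sum_{j\ne i}w_{ij}Z_{ij},\qquad \hat L_i=1+\log\sum_j\pi_{ij}e^{\delta|Z_{ij}|},$$

$$r_{ij}=\pi_{ij}(W_j-\hat\mu_i)-\mathbf 1\{j\ne i\}\,w_{ij}Z_{ij}/n.$$

Here $N_i$ is the linear approximation to $\zeta_i$, and $\mathbb E(N_i\mid O_i)=0$. Fix $q\in(3/2,p)$.

**Lemma 3.1 (Risk-set bounds).** Fix any $\theta$, suppose $L_1<\infty$, and let $\eta=\min(1,\Omega_1/n)$. Then, for $k\ge1$,

$$\mathbb E(\hat L_1^k\mid O_1)\le CL_1^k, \tag{3}$$

$$\mathbb E\Big[|\zeta_1-N_1|+\Big(\sum_j|r_{1j}|^2\Big)^{1/2}\Bigm|O_1\Big]\le CL_1\eta^{q-1}. \tag{4}$$

The constants depend only on $d,\delta,p,q,k$.

*Proof.* Condition on $O_1$ and drop the first index. Put

$$D=\frac1n\sum_jw_j,\qquad \Gamma=\min\Big\{1,\ |D-1|+\frac1n\Big(\sum_jw_j^p\Big)^{1/p}\Big\},$$

so that $\pi_j=w_j/(nD)$. We have $w_1=\xi$, while the other $w_j$ are independent with mean one and $p$th moment $\omega^{p-1}$. By (2),

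$$\mathbb E\Gamma^p\le C\eta^{p-1},\qquad \mathbb P(D<1/2)\le C\eta^{p-1}. \tag{5}$$

*Step 1: proof of (3).* The subject belongs to its own risk set, so $1/D\le n/\xi\le\eta^{-1}\Omega/\xi$. The variable $X=\{nm(U_1)\}^{-1}\sum_{j\ge2}w_je^{\delta|Z_j|}$ has mean at most one, and

$$\sum_j\pi_je^{\delta|Z_j|}\le e^{\delta|Z_1|}+m(U_1)X/D.$$

Therefore

$$\hat L\le C\{L+\log(1+X)+\mathbf 1\{D<1/2\}\log(1/\eta)\}.$$

Since $\eta^{p-1}\log^k(1/\eta)$ is bounded, (5) gives (3).

*Step 2: a pathwise bound.* Let $\Xi=|N|+n^{-1}(\sum_{j\ge2}|w_jZ_j|^q)^{1/q}$. We claim that

$$|\zeta-N|+\Big(\sum_j|r_j|^2\Big)^{1/2}\le C\{\eta L+\Xi\Gamma+\hat L\mathbf 1\{D<1/2\}\}. \tag{6}$$

If $D<1/2$, then $\Gamma\ge1/2$, and the left side is at most $C\hat L+\Xi$ by (1). If $D\ge1/2$, use the identities

$$\zeta=\frac ND+\pi_1Z_1,\qquad r_1=\pi_1(Z_1-\zeta),\qquad r_j=\Big(\frac1D-1\Big)\frac{w_jZ_j}n-\pi_j\zeta\quad(j\ge2), \tag{7}$$

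together with $\pi_1\le2\eta$, $|1/D-1|\le2\Gamma$ and $(\sum_j\pi_j^2)^{1/2}\le2\Gamma$. This proves (6).

*Step 3: expectations.* Hölder's inequality, (3) and (5) bound the mean of the last term of (6) by $CL\eta^{q-1}$. If $\eta=1$, then $\mathbb E(\Xi\Gamma)\le\mathbb E\Xi\le CL$, which finishes the proof in that case. In general, Hölder's inequality and (1) give, with $t=U_1$,

$$\mathbb E|w_2Z_2|^q=\mathbb E_t[w_t^{q-1}|W-\mu(t)|^q]\le C\omega(t)^{q-1}L^q. \tag{8}$$

For $\eta<1$, (2) and (8) yield $\|\Xi\|_q\le CL\eta^{1-1/q}$. Since $q/(q-1)>p$ and $\Gamma\le1$,

$$\mathbb E(\Xi\Gamma)\le\|\Xi\|_q(\mathbb E\Gamma^p)^{1-1/q}\le CL\eta^{p(1-1/q)}\le CL\eta^{q-1}.\qquad\square$$

### 3.3 Curvature and linearisation

For $i\ne j$ put $h_{ij}=\Delta_iw_{ij}Z_{ij}$. Then $\mathbb E(h_{ij}\mid O_i)=0$ and $\mathbb E(h_{ij}\mid O_j)=\chi(O_j)$. With $u_j=n^{-1}\sum_{i\ne j}h_{ij}-\chi(O_j)$, direct substitution gives, at $\theta^\dagger$,

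$$n\Psi_n-\sum_j\varphi(O_j)=-\sum_i\Delta_i(\zeta_i-N_i)-\sum_ju_j, \tag{9}$$

$$\hat\varphi_j-\varphi(O_j)=-\Delta_j\zeta_j-\sum_i\Delta_ir_{ij}-u_j. \tag{10}$$

**Lemma 3.2 (First-order limits).** Under (H1), for every deterministic $\rho_n\downarrow0$,

$$\mathbb E\sup_{|\theta-\theta^\dagger|\le\rho_n}|J_n(\theta)-J|\to0,\qquad \mathbb E(\Delta_1|\zeta_1|^2)\to0,\qquad \mathbb E|\hat\varphi_1(\theta^\dagger)-\varphi(O_1)|\to0.$$

*Proof.* By (3), conditional uniform integrability followed by dominated convergence gives the following principle:

$$\Delta_1X_n\to0\ \text{a.s. and}\ |X_n|\le C(\hat L_1^2+L_1^2)\quad\Longrightarrow\quad\mathbb E(\Delta_1|X_n|)\to0. \tag{11}$$

On $\{\Delta_1=1\}$, the strong law conditional on $O_1$ gives $D\to1$, $\zeta_1\to0$, $\hat v_1\to v(U_1)$ and $\hat L_1\to1+\log m(U_1)$. So (11) applies to $|\zeta_1|^2$ and to $\hat v_1-v(U_1)$.

For $|\theta-\theta^\dagger|\le\delta/2$, Jensen's inequality gives $\sum_j\pi_{ij}(\theta^\dagger)e^{(\theta-\theta^\dagger)\cdot Z_{ij}}\ge e^{-\hat L_i/2}$. Hence, using (1) for the second bound,

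$$\pi_{ij}(\theta)\le\pi_{ij}(\theta^\dagger)e^{(\delta|Z_{ij}|+\hat L_i)/2},\qquad \sum_j\pi_{ij}(\theta)|Z_{ij}|^k\le C\hat L_i^k. \tag{12}$$

The derivative of $\hat v_i$ is a third central moment. Thus $\hat v_1$ varies by at most $C\min(\hat L_1^2,\rho_n\hat L_1^3)$ on the ball of radius $\rho_n$. The first claim follows from (11) and exchangeability.

For the last claim use (10). The conditional law of large numbers in $L^1$ gives $\mathbb E|u_1|\to0$. By exchangeability, $\mathbb E|\sum_i\Delta_ir_{i1}|\le\mathbb E(\Delta_1\sum_j|r_{1j}|)$. The variable inside this expectation tends to zero almost surely by (7). It is at most $C\Delta_1\hat L_1+n^{-1}\sum_{j\ge2}|h_{1j}|$, which is uniformly integrable. $\square$

**Proposition 3.3 (Linearisation).** Under (H1) and (H2), at $\theta^\dagger$,

$$\sqrt n\,\Psi_n=\frac1{\sqrt n}\sum_j\varphi(O_j)+o_p(1),\qquad \frac1n\sum_j|\hat\varphi_j-\varphi(O_j)|^2\xrightarrow{p}0.$$

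Square integrability of $\varphi$ is not assumed here.

*Proof.* Since $q>3/2$, (H2) and dominated convergence give

$$\varepsilon_n:=\mathbb E[\Delta L\min(1,\Omega/n)^{q-1}]=(q-1)\int_0^1y^{q-2}\,\mathbb E[\Delta L\mathbf 1\{\Omega>ny\}]\,\mathrm dy=o(n^{-1/2}).$$

By (4), the first sum on the right of (9) is $o_p(\sqrt n)$. By (4) and the triangle inequality, so is the $\ell^2$ norm over $j$ of $\sum_i\Delta_ir_{ij}$. Lemma 3.2 gives the same for $(\Delta_j\zeta_j)_j$. It remains to show that

$$\Big|\sum_ju_j\Big|+\Big(\sum_j|u_j|^2\Big)^{1/2}=o_p(\sqrt n). \tag{13}$$

Split $h_{ij}=h'_{ij}+h''_{ij}$, where $h'_{ij}=h_{ij}\mathbf 1\{L_i\le\sqrt n,\ \Omega_i\le n\}$. Let $g'_{ij}$ and $g''_{ij}$ be these parts minus their conditional means given $O_j$. Then

$$u_j=\frac1n\sum_{i\ne j}(g'_{ij}+g''_{ij})-\frac{\chi(O_j)}n.$$

The last term contributes $O_p(1)$ to (13). Also

$$\mathbb E|h''_{12}|\le C\varepsilon_n+C\,\mathbb E[\Delta L\mathbf 1\{L>\sqrt n\}]=o(n^{-1/2}),$$

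so the terms $g''$ contribute $o_p(\sqrt n)$.

By (8), $\mathbb E|h'_{12}|^q\le Cn^{3(q-1)/2}\varepsilon_n$. The truncation depends only on $O_i$, so $g'_{ij}$ has mean zero given either observation. Apply (2) to the martingale differences $\sum_{i<j}(g'_{ij}+g'_{ji})$, and conditionally on $O_j$ to the sums over $i$. This gives

$$\mathbb E\Big|\sum_j\sum_{i\ne j}g'_{ij}\Big|^q+\sum_j\mathbb E\Big|\sum_{i\ne j}g'_{ij}\Big|^q\le Cn^2\,\mathbb E|h'_{12}|^q=o(n^{3q/2}).$$

The $\ell^2$ norm is at most the $\ell^q$ norm, so (13) follows. $\square$

### 3.4 The full-horizon theorem

**Theorem 3.4 (Asymptotic normality without a horizon).**

(i) Under (H1), the criterion has a unique maximiser with probability tending to one, $\hat\theta_n\xrightarrow{p}\theta^\dagger$ and $\hat J\xrightarrow{p}J$.

(ii) Under (H1) and (H2), $\sqrt n(\hat\theta_n-\theta^\dagger)=O_p(1)$ if and only if $\mathbb E|\varphi|^2<\infty$. In that case

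$$\sqrt n(\hat\theta_n-\theta^\dagger)=\frac{J^{-1}}{\sqrt n}\sum_j\varphi(O_j)+o_p(1)\Rightarrow N(0,J^{-1}KJ^{-1}),\qquad \hat K\xrightarrow{p}K. \tag{14}$$

*Proof. Step 1: localisation.* We use the standard concavity argument (Hjort and Pollard 1993). Lemma 3.2 and the law of large numbers give $\mathbb E|\Psi_n(\theta^\dagger)|\to0$. Choose $\rho_n\downarrow0$ with $\Psi_n(\theta^\dagger)=o_p(\rho_n)$. With probability tending to one, $J_n\ge J/2$ on the ball of radius $\rho_n$ about $\theta^\dagger$, and $\mathbb M_n$ is smaller on its boundary than at its centre. By concavity the global maximiser is then unique and lies inside the ball. This proves (i). Integrating $J_n$ along the segment to $\hat\theta_n$ gives

$$\Psi_n(\theta^\dagger)=\{J+o_p(1)\}(\hat\theta_n-\theta^\dagger).$$

*Step 2: the limit law.* If $\mathbb E|\varphi|^2<\infty$, Proposition 3.3 gives the expansion in (14). Conversely, root-$n$ consistency implies $n^{-1/2}\sum_j\varphi(O_j)=O_p(1)$. For i.i.d. summands this forces a finite second moment (Ledoux and Talagrand 1991, Section 10.1).

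*Step 3: the sandwich.* By Proposition 3.3, it suffices to show that $\hat\varphi_j(\hat\theta_n)-\hat\varphi_j(\theta^\dagger)$ has $\ell^2$ norm $o_p(\sqrt n)$ over $j$. By (12), on the ball above,

$$|\hat\mu_j(\theta)-\hat\mu_j(\theta^\dagger)|^2\le C\min(\hat L_j^2,\rho_n^2\hat L_j^4).$$

So (11) handles the first term of $\hat\varphi_j$.

For the second term, let $\pi_i^*$ be the supremum of $\pi_{ij}(\theta)$ over $j$ and $|\theta-\theta^\dagger|\le\delta/2$. The maximum of $n$ i.i.d. integrable variables is almost surely $o(n)$, so (12) gives $\Delta_1\pi_1^*\to0$ almost surely. Now

$$\nabla_\theta\{\pi_{ij}(W_j-\hat\mu_i)\}=\pi_{ij}\{(W_j-\hat\mu_i)^{\otimes2}-\hat v_i\}, \tag{15}$$

whose $\ell^2$ norm over $j$ is at most $C(\pi_i^*)^{1/2}\hat L_i^2$ by (12). The second term therefore changes in $\ell^2$ norm by at most

$$C|\hat\theta_n-\theta^\dagger|\sum_i\Delta_i(\pi_i^*)^{1/2}\hat L_i^2=O_p(n^{-1/2})\,o_p(n),$$

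where we used (11) again. $\square$

**Corollary 3.5 (Marginal moment conditions).** Suppose $\Psi(\theta^\dagger)=0$, $J$ is positive definite, and for some $\lambda>0$ and $b>3$,

$$\mathbb Ee^{\lambda|W|}<\infty,\qquad \mathbb Ee^{b|\theta^\dagger\cdot W|}<\infty.$$

Then $K$ is finite and (14) holds, whatever the conditional law of $(U,\Delta)$ given $W$.

*Proof.* Take $p=2$ and $\delta=\lambda/2$. Write $Y=e^{\theta^\dagger\cdot W}$ and $S(t)=\mathbb P(U\ge t)$, and recall that $\mathbb P\{S(U)\le x\}\le x$. Decrease $b$ slightly, keeping $b>3$, so that $\mathbb E(Y^b|W|^k)<\infty$ for all $k$. Two applications of Hölder's inequality give

$$S(t)\le s(t)^{b/(b+1)}(\mathbb EY^{-b})^{1/(b+1)},\qquad \mathbb E[\mathbf 1\{U\ge t\}Y^2(1+|W|^2)]\le Cs(t)^{(b-2)/(b-1)}.$$

Hence

$$\mathbb E[w_t^2(1+|W|^2)]\le CS(t)^{-\nu},\qquad \nu=\frac{b+1}{b-1}<2. \tag{16}$$

Since $\mathbb E_te^{\delta|W|}\le C/s(t)$, both $|\mu(t)|$ and $\log m(t)$ are at most $C\{1-\log S(t)\}$. Together with $\xi\ge Y/\mathbb EY$, this gives $L\le C\{1+|W|-\log S(U)\}$. So $L$ has all moments.

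By (16), $\omega(U)$ has a moment of order above $1/2$. Also $\xi\le CYS(U)^{-(b+1)/b}$, so $\mathbb E\xi^{3/5}<\infty$ by Hölder's inequality. Thus $\mathbb E(L\Omega^{1/2})<\infty$, and (H1) and (H2) hold. Finally, Minkowski's inequality gives

$$\|\chi\|_2\le C\int S^{-\nu/2}(1-\log S)\,\mathrm dF_1<\infty.\qquad\square$$

**Remark 3.6 (Both alternatives occur in Theorem 3.4).** Take $U\equiv1$, $W$ exponential with rate $7/4$, and $\Delta=\mathbf 1\{W>16/21\}$. At $\theta=1$ both $\mu(1)$ and $\mathbb E(W\mid\Delta=1)$ equal $4/3$, so $\theta^\dagger=1$. Conditions (H1) and (H2) hold with $p=8/5$. But $\chi$ is proportional to $e^W(W-4/3)$, which is not square integrable. The estimator is therefore consistent but not root-$n$ consistent.

**Remark 3.7 (The constant three cannot be lowered).** For $j\ge1$, put mass $\epsilon8^{-j}$ at $(j,1,-j\log2)$ and mass $\epsilon64^{-j}$ at $(j,0,2j\log2)$. Divide the remaining mass equally between $(0,1,1)$ and $(0,0,0)$. Then $\mathbb Ee^{b|W|}<\infty$ for all $b<3$.

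At $\theta=1$ we have $s(j)\asymp16^{-j}$ and $\mu(j)=\frac12(j+\frac1{15})\log2$. The score $\Psi(1)$ is positive for small $\epsilon$ and negative when no mass remains at time zero. So $\theta^\dagger=1$ for some $\epsilon$. At the censored atom with large index $j$, all terms of $\chi$ are positive and the last has order $j8^j$. Hence $K=\infty$.

## 4. Affine follow-up contamination

Now let $W=A+\gamma U$ with $A,\gamma\in\mathbb R^d$. We consider coefficients for which $c=-\gamma\cdot\theta>0$. The weights then discount residual follow-up at rate $c$, so a subject is effectively compared only with those leaving soon afterwards. This allows follow-up laws far outside Corollary 3.5.

### 4.1 Inequalities valid for every follow-up law

For a probability measure $F$ on $[0,\infty)$, define, for $F$-almost every $t$,

$$G(t)=\int_{[t,\infty)}e^{-(u-t)}F(\mathrm du),\qquad k(t,u)=\frac{\mathbf 1\{u\ge t\}e^{-(u-t)}}{G(t)},$$

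$$\ell(t)=1+\log\int k(t,u)e^{(u-t)/2}F(\mathrm du),\qquad H_r(u)=\int k(t,u)\{\ell(t)+u-t\}^rF(\mathrm dt).$$

By (1), for integers $r\ge0$,

$$\int k(t,u)(u-t)^rF(\mathrm du)\le C_r\ell(t)^r. \tag{17}$$

**Lemma 4.1 (Distribution-free bounds).**

(i) For integers $r\ge0$ and $l\ge1$, $\int\ell^l\,\mathrm dF$ and $\int H_r^l\,\mathrm dF$ are bounded by constants that do not depend on $F$.

(ii) If $tF[t,\infty)\to0$, then $\int_{\{G\le\varepsilon\}}\ell\,\mathrm dF=o(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$.

*Proof. Step 1: moments of $\ell$.* Let $I_j=[j,j+1)$, $a_j=F(I_j)$ and $g_j=\sum_{i\ge0}e^{(1-i)/2}a_{j+i}$. Then $a_j\le g_j$ and $\sum_jg_j\le C$. For $t\in I_j$,

$$G(t)\ge e^{-1}F[t,j+1),\qquad \ell(t)\le1+\log\{g_j/G(t)\}.$$

The first bound gives $F(I_j\cap\{G\le x\})\le ex$. The second then gives $F(I_j\cap\{\ell>1+y\})\le g_je^{1-y}$. Hence $\int_{I_j}\ell^l\,\mathrm dF\le C_lg_j$, and we sum over $j$.

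*Step 2: moments of $H_r$.* Write $H_0(u)=e^{-u}\Lambda(u)$, where $\Lambda(u)=\int_{[0,u]}e^tG(t)^{-1}F(\mathrm dt)$. The inequality $\Lambda(u)^l\le l\int_{[0,u]}\Lambda^{l-1}\mathrm d\Lambda$ holds with or without atoms. It implies

$$H_0(u)^l\le l\int H_0(t)^{l-1}k(t,u)F(\mathrm dt).$$

Integrating in $u$ and iterating gives $\int H_0^l\,\mathrm dF\le l!$. Jensen's inequality followed by Cauchy–Schwarz gives

$$\int H_r^l\,\mathrm dF\le\Big(\int H_0^{2l-1}\mathrm dF\Big)^{1/2}\Big(\iint k(t,u)\{\ell(t)+u-t\}^{2rl}F(\mathrm du)F(\mathrm dt)\Big)^{1/2}.$$

The last factor is bounded by (17) and Step 1.

*Step 3: proof of (ii).* Put $\psi(x)=\min(x,x^{1/4})$. By Step 1 and Hölder's inequality,

$$\int_{I_j\cap\{G\le\varepsilon\}}\ell\,\mathrm dF\le Cg_j^{1/4}\min(\varepsilon,g_j)^{3/4}=C\varepsilon\psi(g_j/\varepsilon).$$

The function $\psi$ is subadditive, and $\psi(bx)\le\max(b,b^{1/4})\psi(x)$. The sum over $j$ is therefore at most

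$$C\varepsilon\sum_j\psi(a_j/\varepsilon)=C\varepsilon\int_0^\infty\psi'(y)\,\mathcal N(\varepsilon y)\,\mathrm dy,$$

where $\mathcal N(x)=\#\{j:a_j>x\}$ is the counting function used in occupancy problems (Karlin 1967).

For every integer $M\ge1$ we have $\mathcal N(x)\le M+F[M,\infty)/x$. Taking $M=\lceil bx^{-1/2}\rceil$ with $b$ arbitrarily small shows that $\mathcal N(x)=o(x^{-1/2})$. Since $\int\psi'(y)y^{-1/2}\mathrm dy<\infty$, dominated convergence finishes the proof. $\square$

### 4.2 Verification of the conditions

We use one of two assumptions on the baseline component.

**(A1)** For some $\delta>0$, $\mathbb E[(1+|A|^2)(1+e^{2\theta\cdot A})+e^{\theta\cdot A+\delta|A|}\mid U]$ is essentially bounded.

**(A2)** For every $\lambda>0$, $\mathbb E(e^{\lambda|A|}\mid U)$ is essentially bounded.

Assumption (A2) implies (A1) at every $\theta$. It holds for Gaussian $A$ independent of $U$. It also holds for every bounded $A$, whatever its effect on failure and censoring.

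**Proposition 4.2 (Integrability in the affine class).** Suppose $c=-\gamma\cdot\theta>0$ and (A1) holds at $\theta$. Let $F$ be the law of $V=cU$. With $p=2$ and $\delta$ small enough,

$$L\le C\{|A|+\ell(V)\},\qquad \Omega\le C\,\frac{1+e^{\theta\cdot A}}{G(V)},\qquad |\chi|\le Ce^{\theta\cdot A}(1+|A|)H_1(V). \tag{18}$$

Consequently $\mathbb EL^2+\mathbb E|\varphi|^2<\infty$. If also $t\,\mathbb P(U>t)\to0$, then (H2) holds.

*Proof.* The conditional mean $\mathbb E(e^{\theta\cdot A}\mid U)$ is bounded above, and it is bounded away from zero by Jensen's inequality. So $w_t(O)$ is within constant factors of $e^{\theta\cdot A}k(ct,V)$. Since $k(ct,\cdot)\le1/G(ct)$, we obtain

$$\omega(t)\le C/G(ct),\qquad \xi\asymp e^{\theta\cdot A}/G(V),\qquad \log(\Omega/\xi)\le C(1+|A|).$$

Next, $W-\gamma t=A+(\gamma/c)(V-ct)$. If $\delta|\gamma|\le c/2$, then $\mathbb E_te^{\delta|W-\gamma t|}\le Ce^{\ell(ct)}$. It follows that $|\mu(t)-\gamma t|+\log m(t)\le C\ell(ct)$. These bounds give (18), because $F_1$ is dominated by the law of $U$. Square integrability follows by conditioning on $U$ and applying Lemma 4.1(i).

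Finally, (18) and Markov's inequality conditional on $U$ give

$$\mathbb E[L\mathbf 1\{\Omega>x\}]\le C\int\ell\min\Big(1,\frac1{xG}\Big)\mathrm dF=C\int_0^1\int_{\{G\le1/(xy)\}}\ell\,\mathrm dF\,\mathrm dy.$$

This is $o(x^{-1/2})$ by Lemma 4.1(ii) and dominated convergence. $\square$

### 4.3 Inference under arbitrary follow-up

**Theorem 4.3 (The untruncated affine fit).** Let $W=A+\gamma U$. Suppose $\Psi(\theta^\dagger)=0$, $\gamma\cdot\theta^\dagger<0$, $J$ is positive definite and (A1) holds at $\theta^\dagger$.

(i) For every follow-up law, $\hat\theta_n\xrightarrow{p}\theta^\dagger$, $\hat J\xrightarrow{p}J$ and $K$ is finite.

(ii) If $t\,\mathbb P(U>t)\to0$, in particular if $\mathbb EU<\infty$, then (14) holds.

(iii) Under (A2), with no tail condition on $U$, we have $\hat K\xrightarrow{p}K$. Moreover, there is a deterministic sequence $\theta_n\to\theta^\dagger$ such that

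$$\sqrt n(\hat\theta_n-\theta_n)\Rightarrow N(0,J^{-1}KJ^{-1}),\qquad \theta_n-\theta^\dagger=\{J^{-1}+o(1)\}\,\mathbb E\Psi_n(\theta^\dagger). \tag{19}$$

*Proof.* Parts (i) and (ii) combine Theorem 3.4 and Proposition 4.2. For (iii), we apply Lemma 4.1 to the empirical law of follow-up. This is possible because its constants do not depend on $F$.

Let $\Theta$ be a closed ball about $\theta^\dagger$ on which $\gamma\cdot\theta<0$. Let $d_j(\theta)$ be $n\Psi_n(\theta)$ minus the corresponding total score with subject $j$ deleted. Updating each risk-set mean gives

$$d_j=\Delta_j(W_j-\hat\mu_j)-\sum_{i\ne j}\Delta_i\frac{\pi_{ij}}{1-\pi_{ij}}(W_j-\hat\mu_i).$$

*Step 1: uniform moments.* Fix $\theta\in\Theta$, and take $F$ to be the empirical law of the $V_i=cU_i$. Write $k_{ij}=k(V_i,V_j)/n$, $\ell_i=\ell(V_i)$ and $Y_j=e^{\theta\cdot A_j}$. Then $\sum_jk_{ij}=1$ and $k_{ij}\le k_{ii}$. By Jensen's inequality,

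$$\pi_{ij}=\frac{k_{ij}Y_j}{\sum_lk_{il}Y_l}\le k_{ij}Y_j\sum_lk_{il}Y_l^{-1}.$$

For $i\ne j$ we also have $(1-\pi_{ij})^{-1}\le1+\pi_{ij}/\pi_{ii}\le1+Y_j/Y_i$.

Let $\|\cdot\|_r$ denote the $L^r$ norm conditional on $U_1,\dots,U_n$. For every $r$, the inequalities of Hölder and Minkowski, with (A2) and (17), give in turn

$$\|\pi_{ij}\|_r\le Ck_{ij},\qquad \|\hat\mu_i-\gamma U_i\|_r\le C\ell_i,\qquad \|W_j-\hat\mu_i\|_r\le C(\ell_i+V_j-V_i),\qquad \|\hat v_i\|_r\le C\ell_i^2.$$

The third bound is for $U_j\ge U_i$. Using (15), we conclude that

$$\|\hat\varphi_j\|_r+\|\nabla\hat\varphi_j\|_r+\|d_j\|_r\le C\{\ell_j^2+H_2(V_j)\}.$$

Average the $r$th powers over $j$. Lemma 4.1(i) and exchangeability give

$$\sup_{n\ge2}\,\sup_{\theta\in\Theta}\mathbb E\big(|\hat\varphi_1|^r+|\nabla\hat\varphi_1|^r+|d_1|^r\big)<\infty\quad\text{for every }r. \tag{20}$$

*Step 2: the sandwich.* By Lemma 3.2 and (20), $\hat\varphi_1(\theta^\dagger)\to\varphi(O_1)$ in $L^2$. For $r>\max(d,2)$, Morrey's inequality states that a smooth function $g$ on $\Theta$ satisfies $|g(\theta)-g(\theta^\dagger)|^r\le C|\theta-\theta^\dagger|^{r-d}\int_\Theta|\nabla g|^r$. So (20) gives, for small $\rho$ and all $n$,

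$$\mathbb E\sup_{|\theta-\theta^\dagger|\le\rho}|\hat\varphi_1(\theta)-\hat\varphi_1(\theta^\dagger)|^r\le C\rho^{r-d}. \tag{21}$$

Since $\hat\theta_n$ is consistent, $n^{-1}\sum_j|\hat\varphi_j(\hat\theta_n)-\varphi(O_j)|^2\xrightarrow{p}0$. Hence $\hat K\xrightarrow{p}K$.

*Step 3: the deletion increments.* We have

$$|d_j-\hat\varphi_j|\le\pi_{jj}|W_j-\hat\mu_j|+\sum_{i\ne j}\frac{\pi_{ij}^2}{1-\pi_{ij}}|W_j-\hat\mu_i|.$$

Apply the bounds of Step 1, use $k_{ij}^2\le k_{ii}k_{ij}$, and sum over $j$. This gives

$$\mathbb E|d_1-\hat\varphi_1|\le C\,\mathbb E(k_{11}\ell_1)\le C(\mathbb Ek_{11}^2)^{1/2}.$$

Here $k_{11}=1/\sum_j\mathbf 1\{U_j\ge U_1\}e^{-c(U_j-U_1)}$. It is at most one, is non-decreasing in $c$, and tends to zero almost surely. So the bound tends to zero uniformly on $\Theta$. With (20) and (21), it follows that $d_1(\theta_n)\to\varphi(O_1)$ in $L^2$ along every deterministic sequence $\theta_n\to\theta^\dagger$.

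*Step 4: the centre.* By (3) and (12), the concave function $\mathbb E\{\mathbb M_n(\theta)-\mathbb M_n(\theta^\dagger)\}$ is finite near $\theta^\dagger$, with gradient $\mathbb E\Psi_n$ and Hessian $-\mathbb EJ_n$. The localisation argument of Theorem 3.4 applies to this deterministic function. For large $n$ it gives a zero $\theta_n\to\theta^\dagger$ of $\mathbb E\Psi_n$ satisfying the second part of (19).

The Efron–Stein inequality states that $\operatorname{Var}X\le\sum_j\mathbb E(X-X^{(j)})^2$ whenever $X$ is a square-integrable function of the independent observations and $X^{(j)}$ is one that does not involve $O_j$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Applied to each coordinate, it gives

$$\mathbb E\Big|n\Psi_n(\theta_n)-\sum_j\varphi(O_j)\Big|^2\le n\,\mathbb E|d_1(\theta_n)-\varphi(O_1)|^2=o(n).$$

Lemma 3.2 gives $\Psi_n(\theta_n)=\{J+o_p(1)\}(\hat\theta_n-\theta_n)$, and (19) follows. $\square$

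Under the null specification, the assumptions on the target can be verified.

**Corollary 4.4 (The null specification).** Let $d=1$ and $\gamma>0$. Let $A$ be independent of $(U,\Delta)$, non-degenerate and centred, with $K_A(\theta)=\log\mathbb Ee^{\theta A}$ finite on $\mathbb R$. Suppose $\mathbb P(\Delta_1=1,U_2>U_1)>0$. Then $\Psi$ has exactly one negative zero $\theta^\dagger$, and Theorem 4.3 applies, including part (iii).

*Proof.* For $\theta<0$ let $R_\theta(t)=\mathbb E_t(U-t)$. Factorising the tilt gives the residual-life formula of Akhmedov (2026, Corollary 3.5):

$$\Psi(\theta)=-K_A'(\theta)\,\mathbb P(\Delta=1)-\gamma\,\mathbb E\{\Delta R_\theta(U)\}. \tag{22}$$

By (17) and Lemma 4.1, $\gamma\mathbb ER_\theta(U)\le C/|\theta|$. Each $R_\theta(t)$ is continuous and non-decreasing in $\theta$, so $\Psi$ is continuous and strictly decreasing.

As $\theta\to-\infty$, $K_A'(\theta)\to\operatorname{ess\,inf}A<0$, so $\Psi$ is eventually positive. As $\theta\uparrow0$, $K_A'(\theta)\to0$ while $\mathbb E\{\Delta R_\theta(U)\}$ is positive and non-decreasing, so $\Psi$ is eventually negative. Finally, $J\ge\mathbb P(\Delta=1)K_A''(\theta^\dagger)>0$. $\square$

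**Remark 4.5 (The competing-exponential benchmark).** Let $A$ be scalar, centred, non-degenerate and independent of the independent exponential failure and censoring times, and let $\gamma>0$. Suppose the root $\theta^\dagger<0$ exists. Then (A1) reduces to $\mathbb E[(1+A^2)(1+e^{2\theta^\dagger A})]<\infty$. Under this condition, Theorem 4.3(ii) gives the normal limit in Akhmedov's Corollary 6.2 and consistency of the sandwich, without using the tail conditions assumed there.

For Gaussian $A$ no condition remains. The closed forms for $J$ and $K$ in that paper therefore describe the untruncated estimator unconditionally. Replacing $U$ by $h\lceil U/h\rceil$ gives (14) for its grouped Breslow benchmark as well.

## 5. Heavy-tailed follow-up: an exact benchmark

By Theorem 4.3(iii), under (A2) the sandwich estimates the spread correctly for every follow-up law. We now show that the displacement of the centre can nevertheless invalidate the interval.

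Let $S_0=0$, let $S_1<S_2<\cdots$ be a Poisson process of rate $\lambda$ on $(0,\infty)$, and let $A_0,A_1,\dots$ be independent copies of $A$, independent of the process. For $\theta\le0$ put $X_j=S_j-\theta A_j$ and

$$b(\theta,\lambda)=1-\theta K_A'(\theta)-\mathbb E\,\frac{\sum_{j\ge0}X_je^{-X_j}}{\sum_{j\ge0}e^{-X_j}}. \tag{23}$$

Up to scale, this is the score bias of an event whose neighbours leave at rate $\lambda$.

**Theorem 5.1 (Sharpness of the tail condition).** In the setting of Corollary 4.4, let $\Delta\equiv1$ and $\mathbb P(U>t)=(1+t)^{-\alpha}$ with $0<\alpha\le1$. Put $a=1/(1+\alpha)$, $c=-\gamma\theta^\dagger$ and

$$B(\theta)=\int_0^\infty\lambda^{-a}b(\theta,\lambda)\,\mathrm d\lambda,\qquad b_*=\frac{a\gamma}J\Big(\frac\alpha c\Big)^aB(\theta^\dagger).$$

The integral converges absolutely, and

$$\sqrt n(\hat\theta_n-\theta^\dagger)\Rightarrow N(b_*,K/J^2)\quad\text{if }\alpha=1,$$

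$$n^{\alpha/(1+\alpha)}(\hat\theta_n-\theta^\dagger)\xrightarrow{p}b_*\quad\text{if }\alpha<1.$$

There is $\gamma_0>0$, depending on $\alpha$ and the law of $A$, such that $b_*>0$ for $0<\gamma<\gamma_0$. For these $\gamma$, the limiting coverage of $\theta^\dagger$ by the two-sided sandwich interval is below nominal if $\alpha=1$, and is zero if $\alpha<1$.

*Proof.* Write $f(t)=\alpha(1+t)^{-1-\alpha}$.

*Step 1: one risk set in the tail.* For any $\theta\le0$ and $c>0$, consider the covariate $X=cU-\theta A$ at coefficient $-1$. Denote its risk-set error by $\zeta_1^X$. When $c=-\gamma\theta$, we have $X=|\theta|W$ and $\zeta_1^X=|\theta|\zeta_1$.

For $s\ge0$, the ratio $f(t+s/c)/f(t)$ lies between $(1+s/c)^{-1-\alpha}$ and $1$, and it tends to one as $t\to\infty$. Hence $G(ct)\asymp f(t)$, $\ell$ is bounded, and $\mathbb E_t(X-ct)\to1-\theta K_A'(\theta)$. Apply (18) and Lemma 3.1 with $q=7/4$, recalling that $N_1$ is conditionally centred. This gives

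$$|\mathbb E(\zeta_1^X\mid U_1=t)|\le C\min[1,\{nf(t)\}^{-3/4}],\qquad \mathbb E(|\zeta_1^X|^2\mid U_1=t)\le C. \tag{24}$$

For fixed $c$, the constants are uniform over bounded sets of $\theta$.

Let $t\to\infty$ with $nf(t)/c\to\lambda\in(0,\infty)$. The non-negative points $c(U_j-t)$, $j\ge2$, have intensity $(n-1)f(t+s/c)/c$ at $s$. This is uniformly bounded and tends to $\lambda$. On bounded intervals, these points and their marks $A_j$ therefore converge to the marked Poisson process above.

Now write the empirical risk-set mean of $X-ct$ as a ratio with weights $e^{-(X-ct)}$. Points beyond $M$ contribute at most $C\int_M^\infty(1+s)e^{-s}\mathrm ds$ in absolute mean to its numerator and denominator. The denominator is at least the subject's own weight. So the ratio converges in law to the one in (23). The second bound in (24) gives uniform integrability, whence

$$-\mathbb E(\zeta_1^X\mid U_1=t)\to b(\theta,\lambda). \tag{25}$$

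Taking $c=1$ and passing to the limit in (24) has two consequences, both uniform over bounded sets of $\theta$. First, $|b(\theta,\lambda)|\le C\min(1,\lambda^{-3/4})$. Second, the ratio in (23) has bounded second moment. That ratio is almost surely continuous in $\theta$, so $b(\cdot,\lambda)$ is continuous. Since $1/2\le a<1$, the integral $B$ converges absolutely and is continuous on $(-\infty,0]$.

*Step 2: the total bias.* Take $\theta=\theta^\dagger$ and $c=-\gamma\theta^\dagger$. We have $\mathbb E\Psi_n(\theta^\dagger)=-\mathbb E\zeta_1$. Substituting $t=n^ay$ gives

$$n^{1-a}\,\mathbb E\Psi_n(\theta^\dagger)=-\frac1{|\theta^\dagger|}\int_0^\infty nf(n^ay)\,\mathbb E(\zeta_1^X\mid U_1=n^ay)\,\mathrm dy.$$

Here $nf(n^ay)$ increases to $\alpha y^{-1-\alpha}$. By (24), the integrand is dominated by $C\min(y^{-1-\alpha},y^{-(1+\alpha)/4})$, which is integrable. Apply (25) and substitute $\lambda=\alpha y^{-1-\alpha}/c$. The limit is $Jb_*$. Since $1-a=\alpha/(1+\alpha)$, both limit statements follow from (19).

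*Step 3: positivity at zero.* Let $\Sigma=\sum_{j\ge1}e^{-S_j}$. Mecke's formula (Last and Penrose 2017, Theorem 4.1) gives

$$\mathbb E\sum_{j\ge1}g(S_j,\Sigma)=\lambda\int_0^\infty\mathbb Eg(s,\Sigma+e^{-s})\,\mathrm ds$$

for measurable $g\ge0$. Using it twice,

$$1-b(0,\lambda)=\lambda\int_0^\infty\mathbb E\frac{se^{-s}}{1+e^{-s}+\Sigma}\,\mathrm ds<\lambda\,\mathbb E\frac1{1+\Sigma}\le\lambda\int_0^\infty\mathbb E\frac{e^{-s}}{e^{-s}+\Sigma}\,\mathrm ds=1.$$

Hence $B(0)>0$.

*Step 4: small contamination.* By continuity of $B$, it remains to show that $\theta^\dagger\to0$ as $\gamma\downarrow0$. By (22),

$$\theta^\dagger K_A'(\theta^\dagger)=\mathbb E\{cR_{\theta^\dagger}(U)\}.$$

By (17) and Lemma 4.1, $cR_{\theta^\dagger}(U)$ is bounded in $L^2$ uniformly in $\gamma$. Since $\theta K_A'(\theta)\to\infty$ as $\theta\to-\infty$, the root stays bounded, and so $c\to0$. For fixed $t$, bounded convergence gives

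$$cR_{\theta^\dagger}(t)=\frac{\mathbb E[c(U-t)e^{-c(U-t)}\mathbf 1\{U\ge t\}]}{\mathbb E[e^{-c(U-t)}\mathbf 1\{U\ge t\}]}\to0.$$

By uniform integrability $\theta^\dagger K_A'(\theta^\dagger)\to0$, which forces $\theta^\dagger\to0$.

The coverage statements follow because $\hat K/\hat J^2\xrightarrow{p}K/J^2$. $\square$

At $\alpha=1$ we have $t\,\mathbb P(U>t)\to1$. The condition in Theorem 4.3(ii) therefore cannot be weakened to boundedness of $t\,\mathbb P(U>t)$.

## 6. Discussion

**Why the threshold is at index one.** In the Pareto benchmark, an event at time $t$ is effectively compared with about $nf(t)$ neighbours. Beyond time $n^{1/(1+\alpha)}$ it typically has none, although many subjects are nominally at risk. A fraction of order $n^{-\alpha/(1+\alpha)}$ of the sample lies there. This fraction reaches the standard-error scale exactly at $\alpha=1$.

**Scope and limitations.** The law and the dimension are fixed as $n$ grows, the covariates do not vary with time, and only Breslow ties are treated. Theorem 4.3 requires $\gamma\cdot\theta^\dagger<0$. This is automatic under the null specification of Corollary 4.4, but a real effect of $A$ could reverse it. Theorem 3.4 and Corollary 3.5 then remain available under their own conditions. The tail condition is sharp in the sense of Theorem 5.1; we do not claim that it is necessary for each individual law. Positivity of $b_*$ is proved only for small $\gamma$.

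## 7. Conclusion

Conditions on the moments and effective sizes of the weighted risk sets can replace the analysis horizon in least-false Cox inference. In the affine class, under the assumptions of Theorem 4.3, they hold for every follow-up law with finite mean. Under (A2) the sandwich remains consistent for heavier tails, but the estimator can then be centred too far from the target for the interval to be valid.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32.

Akhmedov, I. (2026). Least-false Cox coefficients under affine follow-up contamination: exact continuous- and grouped-time benchmarks. arXiv:2609.28872.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10.

Arjas, E. and Haara, P. (1988). A note on the asymptotic normality in the Cox regression model. *Annals of Statistics* 16.

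von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Bilias, Y., Gu, M. and Ying, Z. (1997). Towards a general asymptotic theory for Cox model with staggered entry. *Annals of Statistics* 25.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Hjort, N. L. (1992). On inference in parametric survival data models. *International Statistical Review* 60.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics* 17.

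Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association* 84.

Nan, B. and Wellner, J. A. (2013). A general semiparametric Z-estimation approach for case-cohort studies. *Statistica Sinica* 23.

Reid, N. and Crépeau, H. (1985). Influence functions for proportional hazards regression. *Biometrika* 72.

Sasieni, P. (1993). Some new estimators for Cox regression. *Annals of Statistics* 21.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. *Biometrika* 73.

Stute, W. (1995). The central limit theorem under random censorship. *Annals of Statistics* 23.
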